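# A Beam-Search Proof of the Top-$k$ Theorem for Smooth d-DNNF Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bourhis, Duchien, Dusart, Lonca, Marquis and Quinton showed that $k$ best models of a smooth d-DNNF circuit $C$ can be found in time $O(|C|\cdot k\log k)$, when values lie in a commutative, monotone, totally ordered semigroup with unit-cost operations. We give a simpler proof of this theorem under the same hypotheses. The algorithm computes one value per node and then runs a beam search of width $k$ from the root. It never has to select the best elements of a product of two lists, and its only subroutine is sorting. Replacing sorting by linear-time selection gives time $O(|C|\cdot k)$. We also give short proofs of the two companion theorems, on top-$k$ values and the top-$k$ transformation, which assume almost strict monotonicity.

## 1 Introduction

This paper is about finding several good solutions to constraints that have been compiled into a circuit. The feasible solutions are the models of a d-DNNF circuit $C$ (Darwiche 2001). Each literal has a value in a monotone, totally ordered semigroup $(K,\otimes,<)$, and a model is worth the product of the values of its literals. The main theorem of Bourhis et al. (2022, Theorem 1) states that, for smooth circuits and unit-cost operations, $k$ best models can be computed in time $O(|C|\cdot k\log k)$.

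Their proof builds a list of $k$ best models at every node. The difficulty lies at the $\wedge$ nodes, where $k$ best pairs must be extracted from $k^2$ candidates without examining them all. This is done by exploring the grid of pairs with a priority queue and a dictionary of visited pairs. The same technique is used in $k$-best parsing (Huang and Chiang 2005), and the bottom-up scheme reappears in later work on top-$k$ optimization (Capelli, Del Pia and Di Gregorio 2023; Del Pia 2025). The grid exploration can be replaced by specialized selection algorithms (see Eppstein 2014), which moves the difficulty into those algorithms.

Other methods work from the top down, splitting the set of solutions as in (Lawler 1972). Pauls, Klein and Quirk (2010) run a best-first search over partial parse trees, scored by their best completions. Amarilli et al. (2023) run a best-first search over partial assignments of a circuit, where each score costs a pass over the circuit. They also give a faster enumeration algorithm for d-DNNF, based on persistent priority queues. In work on sampling, Kool, van Hoof and Welling (2019) use the fact that a beam search of width $k$ finds the $k$ best leaves of a tree if the best value in every subtree is known exactly.

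Our contribution is to show that the partial trees of Pauls et al. and the pruning rule used by Kool et al. combine into a short proof of the theorem. Neither idea is ours, but we prove everything we need about them. We maintain at most $k$ conjunctions of nodes of $C$. Unfolding a $\wedge$ node merely rewrites a conjunction, and unfolding a $\vee$ node splits it in two. There are thus never more than $2k$ candidates, and we can afford to sort all of them. The problem of selecting from a product disappears, together with the priority queue and the dictionary. Ties may be broken arbitrarily, and the semigroup needs no neutral element, inverses or strict monotonicity.

Section 2 fixes notation, and Section 3 contains the whole proof of the main theorem. Sections 4 and 5 are independent of that proof. They cover the two companion theorems for almost strictly monotone semigroups, keeping the original recurrences and simplifying the treatment of the absorptive element. Section 6 gives sharper time bounds, and Section 7 concludes.

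## 2 Preliminaries

We identify an assignment with the set of literals it satisfies. If $A$ and $A'$ are sets of assignments over disjoint sets of variables, we write $A\times A'=\{\omega\cup\omega' : \omega\in A,\ \omega'\in A'\}$. Throughout, $k\ge 1$, and $\log k$ stands for $\max(1,\log_2 k)$.

**d-DNNF circuits.** A circuit $C$ is a directed acyclic graph whose nodes are all reachable from a root $R$. Its leaves are literals or constants, and its internal nodes are labelled $\wedge$ or $\vee$. Its size $|C|$ counts nodes and arcs. For a node $N$, let $\mathrm{Var}(N)$ be the set of variables below $N$, and let $M(N)$ be the set of assignments over $\mathrm{Var}(N)$ that satisfy $N$. We put $M(C)=M(R)$.

The circuit is a *d-DNNF* if the children of each $\wedge$ node share no variable (*decomposability*) and the children of each $\vee$ node are pairwise inconsistent (*determinism*). It is *smooth* if the children of each $\vee$ node have the same variables.

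**Top-$k$ problems.** We use the setting of Bourhis et al. (2022).

**Definition 1.** A *monotone, totally ordered semigroup* $(K,\otimes,<)$ is a totally ordered set with an associative and commutative operation such that $p\le q$ and $r\le s$ imply $p\otimes r\le q\otimes s$. A *value function* $\nu$ maps literals to $K$. It extends to nonempty assignments by $\nu(\omega)=\bigotimes_{\ell\in\omega}\nu(\ell)$.

**Definition 2.** A *top-$k$ set* is a set $S\subseteq M(C)$ of size $\min(k,|M(C)|)$ such that $\nu(\omega)\ge\nu(\omega')$ for all $\omega\in S$ and $\omega'\in M(C)\setminus S$. The problem $\mathrm{TopSol}_k(\nu,C)$ asks for a top-$k$ set.

Equivalently, the nonincreasing list of the values of $S$ is lexicographically largest among sets of models of that size.

## 3 Computing Top-$k$ Solutions

For the rest of the paper we adopt the standing conventions of Bourhis et al. (2022, Section 3):

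- The circuit is smooth, its internal nodes $N$ have two children $N_0,N_1$, and it has no constant leaves. Its set of variables is $X=\mathrm{Var}(R)$.
- Elements of $K$ take constant space, and $\otimes$ and $<$ take constant time.

As in that paper, $|C|$ is the size of the circuit in this form. Smoothing an arbitrary d-DNNF may take quadratic time. Binarizing and removing constants take linear time, and a circuit that reduces to a constant is a trivial case.

Under these conventions,

$$
M(N)=\begin{cases}
\{\{\ell\}\} & \text{if $N$ is a leaf $\ell$,}\\
M(N_0)\times M(N_1) & \text{if $N$ is a $\wedge$ node,}\\
M(N_0)\uplus M(N_1) & \text{if $N$ is a $\vee$ node,}
\end{cases}\tag{1}
$$

where $\uplus$ is disjoint union. The sets $M(N)$ and $\mathrm{Var}(N)$ are never empty.

**Theorem 1** (Bourhis et al. 2022). *Under the conventions above, for every monotone, totally ordered semigroup, every value function $\nu$ and every smooth d-DNNF circuit $C$, a top-$k$ set can be computed in time $O(|C|\cdot k\log k)$.*

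**A beam-search algorithm.** A *term* is a set $T$ of nodes whose variable sets partition $X$. We read it as a conjunction, with the nonempty set of models $M(T)=\prod_{N\in T}M(N)$. A term is *complete* if all its nodes are leaves, in which case it is a single assignment.

The *score* $\beta$ of a node or a term is the largest value of any of its models. By monotonicity, a best element of a product is obtained by taking a best element of each factor. Hence

$$\beta(T)=\bigotimes_{N\in T}\beta(N).\tag{2}$$

Likewise, by (1), $\beta(N)$ equals $\nu(\ell)$ at a leaf $\ell$, $\beta(N_0)\otimes\beta(N_1)$ at a $\wedge$ node, and $\max(\beta(N_0),\beta(N_1))$ at a $\vee$ node.

To *unfold* an incomplete term $T$, choose any internal node $N\in T$.

- If $N$ is a $\wedge$ node, form one term by replacing $N$ with both $N_0$ and $N_1$.
- If $N$ is a $\vee$ node, form two terms, replacing $N$ with $N_0$ in one and with $N_1$ in the other.

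The results are terms, by decomposability and smoothness. By (1), their sets of models partition $M(T)$.

> **Algorithm 1:** $\mathrm{TopSol}_k(\nu,C)$
>
> 1. Compute $\beta(N)$ for every node $N$, from the leaves up.
> 2. Let the list $B$ consist of the single term $\{R\}$.
> 3. While $B$ contains an incomplete term:
>    - (a) replace each incomplete term of $B$ with the result of unfolding it once;
>    - (b) sort $B$ by nonincreasing score and discard all terms after the $k$th.
> 4. Return $B$.

**Correctness and complexity.** We prove the following invariant: *the sets $M(T)$, for $T\in B$, are pairwise disjoint subsets of $M(C)$, and their union contains a top-$k$ set.*

The invariant holds initially, and step (a) preserves it because it only subdivides these sets. Suppose that step (b) discards some terms, and choose a best model in each of the $k$ terms that are kept. These $k$ models are distinct, and each is at least as good as every discarded model. If our top-$k$ set contains a discarded model, then it misses one of the $k$ chosen models, since it has at most $k$ elements. Exchanging the two gives a top-$k$ set with one fewer discarded model. Repeating this exchange restores the invariant.

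On exit, $B$ consists of at most $k$ distinct models and contains a top-$k$ set. It is therefore a top-$k$ set.

Next, the loop has at most $|C|$ rounds. Consider the nodes reachable from the members of a term, including the members themselves. Unfolding $N$ adds nothing to this set and removes $N$ from it. Indeed, $N$ is not reachable from its children, by acyclicity. Nor is it reachable from another member of the term, since that member shares no variable with $N$. So at most $|C|$ successive unfoldings are possible, starting from $\{R\}$.

Finally, an unfolding takes constant time, scores included. Store a term as two stacks, one for its leaves and one for its internal nodes, and always unfold the top internal node. The stacks are linked lists whose cells are never modified, so terms can share them without copying. Each cell also records the product of the scores of its own node and of all nodes beneath it in the stack, which costs at most one $\otimes$ per push. A new term requires one pop and at most two pushes. By (2), its score is the product of the records at the tops of its nonempty stacks.

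Each round thus creates and sorts at most $2k$ terms, in time $O(k\log k)$. Step 1 takes time $O(|C|)$. Writing out the models takes time $O(k|X|)$, and $|X|\le|C|$. This proves Theorem 1. $\square$

**Example 1.** Let $C=P_x\wedge D$ and $D=P_y\wedge P_z$, where $P_t=t\vee\neg t$. In $(\mathbb N,+,<)$, give $x,y,z$ the values $4,2,1$, and give the negative literals the value $0$. For $k=2$ the run is as follows, with each term followed by its score.

| Round | Kept | Discarded |
|---|---|---|
| 1 | $\{P_x,D\}:7$ | |
| 2 | $\{x,D\}:7$, $\{\neg x,D\}:3$ | |
| 3 | $\{x,P_y,P_z\}:7$, $\{\neg x,P_y,P_z\}:3$ | |
| 4 | $\{x,y,P_z\}:7$, $\{x,\neg y,P_z\}:5$ | $\{\neg x,y,P_z\}:3$, $\{\neg x,\neg y,P_z\}:1$ |
| 5 | $\{x,y,z\}:7$, $\{x,y,\neg z\}:6$ | $\{x,\neg y,z\}:5$, $\{x,\neg y,\neg z\}:4$ |

## 4 Computing Top-$k$ Values

Let $V(N)$ be the set of the $k$ largest distinct values of models of $N$, or of all these values if there are fewer than $k$. The problem $\mathrm{TopVal}_k(\nu,C)$ asks for $V(R)$.

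The semigroup is *strictly monotone* if $p\le q$ and $r<s$ imply $p\otimes r<q\otimes s$. It is *almost strictly monotone* if it is strictly monotone, or if it has a least element $a$ that is absorptive ($a\otimes p=a$ for all $p$) and $K\setminus\{a\}$ is strictly monotone. In the first case, let $a$ be a symbol outside $K$. In both cases,

$$u<u'\ \text{ and }\ u\otimes w\ne a\quad\Longrightarrow\quad u\otimes w<u'\otimes w,\tag{3}$$

because the premises force $u$, $u'$ and $w$ to differ from $a$.

**Theorem 2** (Bourhis et al. 2022). *Under the conventions of Section 3, if the semigroup is almost strictly monotone, then $V(N)$ can be computed for all nodes $N$ in total time $O(|C|\cdot k^2\log k)$.*

**An algorithm for the values.** Proceed from the leaves up, with $V(\ell)=\{\nu(\ell)\}$. At a $\vee$ node, the candidates are the elements of $V(N_0)\cup V(N_1)$. At a $\wedge$ node, they are the products $u\otimes w$ with $u\in V(N_0)$ and $w\in V(N_1)$. Sort the candidates, remove repetitions and keep the $k$ largest.

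**Correctness and complexity.** Each node sorts $O(k^2)$ candidates, all of which are values attained at that node. It remains to show that every $v\in V(N)$ is a candidate. This follows from two facts.

**(i)** *At a $\vee$ node, if $v\in V(N)$ is attained at $N_i$, then $v\in V(N_i)$.*

Otherwise $k$ larger values would be attained at $N_i$, and hence at $N$.

**(ii)** *At a $\wedge$ node, let $v=u\otimes w\in V(N)$, where $u$ is attained at $N_0$ and $w$ at $N_1$. If $u\notin V(N_0)$, then $v=a$, and $v=u'\otimes w$ for some $u'\in V(N_0)$. The symmetric statement holds for $w$.*

Here $V(N_0)$ consists of $k$ values $u'>u$, and each satisfies $u'\otimes w\ge v$. If all these products exceeded $v$, none would equal $a$. By (3) they would then be $k$ distinct values above $v$, contradicting $v\in V(N)$. So $u'\otimes w=u\otimes w$ for some $u'\in V(N_0)$, and (3) gives $v=a$.

Fact (i) settles $\vee$ nodes. Applying (ii) to each factor in turn settles $\wedge$ nodes. $\square$

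## 5 Top-$k$ Transformation

The problem $\mathrm{TopTra}_k(\nu,C)$ asks for a d-DNNF circuit whose models are the models of $C$ with value in $V(R)$.

**Theorem 3** (Bourhis et al. 2022). *Under the conventions of Section 3, if the semigroup is almost strictly monotone, then such a circuit, of size $O(|C|\cdot k^2)$, can be computed in time $O(|C|\cdot k^2\log k)$.*

**An algorithm for the transformation.** Compute the sets $V(N)$. If $a\in V(R)$, return $C$. Otherwise, build a node $[N,v]$ for each node $N$ and each $v\in V(N)\setminus\{a\}$. At a leaf, $[N,v]$ is the leaf itself. At a $\vee$ node and at a $\wedge$ node it is, respectively,

$$
\bigvee_{i\,:\,v\in V(N_i)}[N_i,v]
\qquad\text{and}\qquad
\bigvee_{\substack{u\in V(N_0),\ w\in V(N_1)\\ u\otimes w=v}}[N_0,u]\wedge[N_1,w].
$$

The nodes in the second expression exist, since $v\ne a$ implies $u,w\ne a$. Return $\bigvee_{v\in V(R)}[R,v]$.

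**Correctness and complexity.** If the least element $a$ belongs to $V(R)$, then every value attained by a model of $C$ does, so $C$ is a correct answer.

Otherwise, induction using (i) and (ii) shows that $[N,v]$ has variable set $\mathrm{Var}(N)$ and that its models are exactly those of $N$ with value $v$. Decomposability is inherited from $C$. Two disjuncts of a new node come from different children of a $\vee$ node of $C$, from different pairs $(u,w)$, or from different values $v$. In each case they have no common model. Each node of $C$ contributes $O(k^2)$ nodes and arcs, and sorting groups the pairs by product within the stated time. $\square$

Returning $C$ when $a\in V(R)$ replaces the separate construction of Bourhis et al. for the value $a$. It also avoids a small flaw in that construction: for $x\wedge y$ with $\nu(x)=\nu(y)=a$, it produces two disjuncts that share the model $\{x,y\}$, so determinism is lost.

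## 6 Discussion

Algorithm 1 uses sorting only to find $k$ best terms. Blum et al. (1973) showed that the $k$th largest of $m$ elements of a totally ordered set can be found by comparisons in worst-case time $O(m)$. With this routine and one scan, a round takes time $O(k)$.

**Corollary 1.** *Under the hypotheses of Theorem 1, a top-$k$ set can be listed in sorted order in time $O(|C|\cdot k)$. If no $\vee$ node has a $\vee$ child, the time is $O(|C|+k|X|)$.*

*Proof.* The output has at most $\min(k,2^{|X|})$ models, so sorting it once costs $O(k|X|)$. This gives the first bound.

For the second, consider a sequence of unfoldings from $\{R\}$ to a complete term. Unfolding a $\wedge$ node increases the size of the term by one, and unfolding a $\vee$ node preserves it. So exactly $|X|-1$ nodes labelled $\wedge$ are unfolded. Each unfolding of a $\vee$ node introduces one of these nodes or one of the $|X|$ final leaves, and no node is introduced twice. There are therefore at most $3|X|-2$ rounds. $\square$

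The second bound is linear in the size of the input plus the size of $k$ explicit models. It applies to smooth Decision-DNNF circuits, in which the children of a $\vee$ node are conjunctions or literals.

Running times linear in $k$ are also known from general $k$-best techniques based on selection in heaps or in sets of pairwise sums (Eppstein 2014, Section 2). The point of the corollary is that ordinary selection from an explicit list is enough.

## 7 Conclusion

For smooth d-DNNF circuits, the top-$k$ solutions theorem follows from three observations. The best value of a term is the product of the best values of its nodes. Among disjoint terms, keeping $k$ with the highest scores preserves a top-$k$ set. No node is unfolded twice on the way to a model. Together they reduce the problem to one evaluation of the circuit and at most $|C|$ sorts of at most $2k$ items.
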